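\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sats}[1]{\llbracket#1\rrbracket}
\newcommand{\code}[1]{\lfloor#1\rfloor}
\newcommand{\since}{\mathbin{\mathrm{S}}}
\newcommand{\until}{\mathbin{\mathrm{U}}}
\newcommand{\trigger}{\mathbin{\mathrm{T}}}
\newcommand{\release}{\mathbin{\mathrm{R}}}
\DeclareMathOperator{\prev}{Y}
\DeclareMathOperator{\nxt}{X}
\DeclareMathOperator{\once}{P}
\DeclareMathOperator{\event}{F}
\DeclareMathOperator{\hist}{H}
\DeclareMathOperator{\fv}{fv}
\DeclareMathOperator{\dfv}{dfv}
\DeclareMathOperator{\ssfv}{ssfv}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\born}{born}
\DeclareMathOperator{\ep}{ep}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\wt}{wt}
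\newcommand{\f}[1]{\mathsf{#1}}

\begin{document}

\title{Exact dynamic free variables at polynomial cost for\\ future-bounded metric first-order temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe formulas of metric first-order temporal logic evaluate to finite tables whose columns may change over time. We ask how much it costs to write a specification safely. Over an infinite domain with equality as its only built-in relation, we translate every future-bounded formula, in polynomial time, into a safe one that outputs the least table containing the original output. The two formulas thus agree whenever that output is a table. The translation adds two constants and increases the worst-case exponent of the table sizes by one. Neither cost can be removed in general. With at most one constant, safe formulas can be exponentially longer. For past-only safe formulas whose length is independent of the interval bounds, the larger exponent is necessary.
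\end{abstract}

\section{Introduction}

Monitors such as MonPoly~\cite{BKMZ} and Verimon~\cite{SBKT} evaluate metric first-order temporal logic (MFOTL) with operations on finite tables. They therefore accept only a syntactic fragment of \emph{safe} formulas. Huerta y Munive~\cite{HM} enlarged this fragment by letting the columns of a table depend on the time-point. These columns are the \emph{dynamic free variables} of the formula, and they approximate the variables that matter at that moment. Many restrictions remain. For instance, the right operand of a since must keep all its columns at all times.

One can respond by relaxing the definition of safety case by case, or by rewriting the specification. Rewriting tends to copy the operands of temporal operators, so its cost multiplies under nesting. This raises a question about the fragment itself. If the outputs of a formula happen to be tables with varying columns, is there a \emph{short} safe formula that computes them, with the right columns and without much larger intermediate tables?

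Our main contribution is a positive answer for future-bounded formulas (\S\ref{sec-trans} and \S\ref{sec-exact}). From such a formula $\varphi$ we compute, in polynomial time, a safe formula that outputs the least table containing the output of $\varphi$. Its dynamic free variables are exactly the variables that take finitely many values in that output. If the outputs of $\varphi$ are always finite, as they are for sentences, then Verimon's older fragment already contains a polynomial-size equivalent. If the subformulas of $\varphi$ have at most $w\geq 1$ free variables, then all intermediate tables have $O(N^{w+1})$ rows on traces with $N$ values. The difficulty lies in the past operators, which must account for values that the monitor had not yet seen. We overcome it by using data values as names for the periods in which no new value arrives.

We also show that the two overheads of the translation are necessary (\S\ref{sec-examples}). It adds two constants, and with fewer the blow-up is exponential even if subformulas are shared. Its exponent is $w+1$, and for $w\geq2$ this cannot be lowered by any past-only translation whose size is independent of the interval bounds. The proofs are in \S\ref{sec-correct} and \S\ref{sec-lower}, and \S\ref{sec-conclusion} lists what remains open.

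\paragraph{Related work.} Ailamazyan et al.~\cite{AGSS} showed that a relational calculus query can be evaluated over the active domain together with a few fresh elements. We use this idea throughout. Raszyk et al.~\cite{RBKT} translate an arbitrary query into two safe ones, of which one detects infinite outputs and the other computes the finite ones. The closest work to ours is Raszyk's extension of that approach to MFOTL~\cite{Raszyk}, so we do not claim the observation that unrestricted MFOTL can be reduced to finite tables. Our contributions are the polynomial size bound, its combination with the row bound and with exact varying columns, and the lower bounds. We know of no earlier polynomial translation of unrestricted future-bounded MFOTL into a safe fragment, even for sentences. Basin et al.~\cite{BKMZ} give heuristic rewriting rules. DejaVu~\cite{HPU} and WhyMon~\cite{LHT} avoid safety by replacing tables with decision diagrams and decision trees.

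Our size analysis uses the folklore technique of copying only the smaller of two operands. The exponential lower bound adapts the set-comparison argument of Etessami, Vardi and Wilke~\cite{EVW}. The lower bound on rows uses the composition method for monadic second-order logic~\cite{Libkin}.

\section{Metric First-Order Temporal Logic}\label{sec-mfotl}

We use the logic of~\cite{HM}, written with named variables. Fix an infinite domain $\DD$ and two distinct values $c_0,c_1\in\DD$. A \emph{trace} assigns to every time-point $i\in\mathbb{N}$ a finite set $\Gamma_i$ of events $p(\bar d)$ over $\DD$ and a time-stamp $\tau_i\in\mathbb{N}$. Time-stamps are non-decreasing and unbounded. A term $t$ is a variable or a constant from $\DD$, and formulas are
\[
\alpha::= p(\bar t)\mid t=t\mid\neg\alpha\mid\alpha\land\alpha\mid\alpha\lor\alpha\mid\exists x.\,\alpha\mid\prev_I\alpha\mid\nxt_I\alpha\mid\alpha\since_I\alpha\mid\alpha\until_I\alpha\mid\alpha\trigger_I\alpha\mid\alpha\release_I\alpha .
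\]
Here $I$ is an interval $[a,b]$ or $[a,\infty)$ of natural numbers, omitted if it is $[0,\infty)$. Quantifiers range over $\DD$. Under a fixed valuation, at time-point $i$,
\begin{itemize}
\item $\prev_I\alpha$ holds iff $i>0$, $\tau_i-\tau_{i-1}\in I$ and $\alpha$ holds at $i-1$;
\item $\nxt_I\alpha$ holds iff $\tau_{i+1}-\tau_i\in I$ and $\alpha$ holds at $i+1$;
\item $\alpha\since_I\beta$ holds iff $\beta$ holds at some $j\leq i$ with $\tau_i-\tau_j\in I$, and $\alpha$ holds throughout $(j,i]$;
\item $\alpha\until_I\beta$ holds iff $\beta$ holds at some $j\geq i$ with $\tau_j-\tau_i\in I$, and $\alpha$ holds throughout $[i,j)$.
\end{itemize}
Trigger and release are the duals $\alpha\trigger_I\beta\equiv\neg(\neg\alpha\since_I\neg\beta)$ and $\alpha\release_I\beta\equiv\neg(\neg\alpha\until_I\neg\beta)$. We abbreviate $\top=(c_0=c_0)$, $\once_I\alpha=\top\since_I\alpha$, $\event_I\alpha=\top\until_I\alpha$ and $\hist_I\alpha=\neg\once_I\neg\alpha$. Conjunction associates to the left.

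A formula is \emph{future-bounded} if its until and release operators have bounded intervals, and \emph{past-only} if it has no $\nxt$, $\until$ or $\release$. Its \emph{size} $|\alpha|$ is its number of symbols, where a variable, a constant or an interval counts as one. Its \emph{width} is the largest number of free variables of a subformula. We write $\sats{\alpha}_i\subseteq\DD^{\fv\alpha}$ for its satisfying valuations at $i$. Equivalence means agreement on all traces, valuations and time-points.

\paragraph{Tables.} Let $V$ be a finite set of variables. A set $S\subseteq\DD^V$ is a \emph{table} with \emph{columns} $X\subseteq V$ if $S=R\times\DD^{V\setminus X}$ for a finite set $R\subseteq\DD^X$ of \emph{rows}. Writing $\pi$ for projection, define for arbitrary $S\subseteq\DD^V$
\[
\col S=\{x\in V\mid \pi_xS\text{ is finite}\}\qquad\text{and}\qquad\hull S=\pi_{\col S}S\times\DD^{V\setminus\col S}.
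\]
The columns of a non-empty table $S$ are necessarily $\col S$. Every table containing $S$ has its columns inside $\col S$. Hence $\hull S$ is the least table containing $S$.

\paragraph{Safety.} In~\cite{HM}, each formula has a family $\ssfv\alpha$ of safe sets of free variables and, on a given trace, a set $\dfv_i\alpha$ of dynamic free variables at $i$. It is \emph{safe} if $\ssfv\alpha\neq\emptyset$. We need four facts. The first is the guarantee established in~\cite[\S3 and \S6]{HM}, and the others can be read off the definitions in~\cite[Appendix A]{HM}.
\begin{enumerate}
\item[(S1)] If $\alpha$ is safe and future-bounded, then $\dfv_i\alpha\in\ssfv\alpha$, and $\sats{\alpha}_i$ is a table with columns $\dfv_i\alpha$.
\item[(S2)] Every subformula of a safe formula is safe, an equality or a negation. If $\exists x.\,\alpha$ is safe, so is $\alpha$.
\item[(S3)] If $\alpha\since_I\beta$ or $\alpha\trigger_I\beta$ is safe, then $\fv\alpha\subseteq\fv\beta$ and $\ssfv\beta=\{\fv\beta\}$. For a trigger with $0\notin I$, also $\fv\alpha=\fv\beta$ and $\ssfv\alpha=\{\fv\alpha\}$.
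\item[(S4)] Let $\alpha$ and $\beta$ be safe. Then $\alpha\land\beta$ and $\exists x.\,\alpha$ are safe, with dynamic free variables $\dfv_i\alpha\cup\dfv_i\beta$ and $\dfv_i\alpha\setminus\{x\}$. If $\alpha$ is a sentence, then $\alpha\lor\beta$ is safe, and $\dfv_i(\alpha\lor\beta)$ is $\emptyset$ if $\alpha$ holds at $i$ and $\dfv_i\beta$ otherwise.
\end{enumerate}
The \emph{core} formulas are generated from $p(\bar t)$, $x=c$ and $c=c'$, for constants $c,c'$, by $\land$, $\exists$, $\prev_I$, $\nxt_I$ and the following rules:
\begin{itemize}
\item $\alpha\land x=y$ if $x\in\fv\alpha$;\quad $\alpha\land\neg\beta$ if $\fv\beta\subseteq\fv\alpha$;\quad $\alpha\lor\beta$ if $\fv\alpha=\fv\beta$;
\item $\alpha\since_I\beta$, $(\neg\alpha)\since_I\beta$ and $\alpha\until_I\beta$ if $\fv\alpha\subseteq\fv\beta$.
\end{itemize}
A core formula $\alpha$ has $\ssfv\alpha=\{\fv\alpha\}$. It also satisfies Verimon's older predicate \textit{safe\_formula}, as reproduced in~\cite[Appendix A]{HM}.

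\section{Translation into the Core}\label{sec-trans}

Fix a future-bounded formula $\varphi$ of size $n$ and width at most $w$, where $1\leq w\leq n$. In this section we define a core formula that evaluates $\varphi$ on a finite set of values that grows with time.

\paragraph{Balancing.} Our translation of a since will use its right operand once and its left operand three times. We therefore move large operands to the right, by means of
\begin{align}
\alpha\since_I\beta&\equiv\once_I\beta\land\neg\big(\neg\beta\since(\neg\alpha\land\neg\beta)\big)&&\text{if }0\in I,\label{eq-bal0}\\
\alpha\since_I\beta&\equiv\once_I\beta\land\neg\once_{[0,a-1]}\big((\neg\prev\beta)\since\neg\alpha\big)&&\text{if }a=\min I>0.\label{eq-bal1}
\end{align}
The map $\bal$ commutes with every connective, except that it sends $\alpha\since_I\beta$ with $|\alpha|>|\beta|$ to the appropriate right-hand side above, built from $\bal\alpha$ and $\bal\beta$. We obtain $\varphi'$ from $\varphi$ by eliminating $\lor$, $\trigger$ and $\release$ through their dualities and then applying $\bal$. This preserves the width, the set of predicate atoms and the nesting depth of future operators.

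\paragraph{Nulls.} We need values that are guaranteed never to occur in the trace. Let $m=\lceil\log_2(w+2)\rceil$ and $\EE=\DD^{1+m}$, and identify $d\in\DD$ with $(d,c_0,\dots,c_0)$. Fix $w+1$ elements of $\{c_0,c_1\}^{1+m}\setminus\DD$ and call them \emph{nulls}. Until the last paragraph of this section, formulas may mention nulls and are interpreted on the same trace but over the domain $\EE$. We write $\sats{\alpha}^\EE_i$ for this semantics. The formula $\f{null}(x)$ is the disjunction of $x=\nu$ over all nulls $\nu$.

\paragraph{Known values.} Let $\f{occ}(x)$ be the disjunction of the following formulas: $x=c$, for $c_0$, $c_1$ and each constant $c$ of $\varphi$; and, for each predicate atom of $\varphi$ and each variable in it, that atom with this variable renamed to $x$ and the others existentially quantified. Let $e$ be the nesting depth of future operators in $\varphi$, and let $B$ be the largest upper bound of an until in $\varphi'$, or $0$ if there is none. Define
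\[
\f{dom}(x)=(\event_{[0,B]}\nxt)^e\once\f{occ}(x),\qquad
\f{ext}(x)=\f{dom}(x)\lor\f{null}(x),\qquad
\f{ext}(\bar x)=\top\land\textstyle\bigwedge_l\f{ext}(x_l).
\]
Let $D_i\subseteq\DD$ and $E_i\subseteq\EE$ be the finite sets defined at $i$ by $\f{dom}$ and $\f{ext}$, and put $D_{-1}=\emptyset$. Both sequences are increasing with respect to inclusion.

\paragraph{Epochs.} For $z\in\bigcup_iD_i$, let $\born z$ be the least $i$ with $z\in D_i$. The \emph{epoch} of $z$ is $\ep z=\{j\mid D_j=D_{\born z}\}$, an interval of time-points starting at $\born z$. As $D_0\neq\emptyset$, every time-point $j$ lies in the epoch of some $z\in D_j$. The following core formulas have the stated meaning at $i$.
\begin{align*}
\f{new}(z)&=\f{dom}(z)\land\neg\prev\f{dom}(z)&&i=\born z\\
\f{cur}(z)&=(\neg\exists u.\,\f{new}(u))\since\f{new}(z)&&i\in\ep z\\
\f{old}(z)&=\f{dom}(z)\land\neg\f{cur}(z)&&i\text{ is after }\ep z\\
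\f{le}(x,z)&=\once(\f{new}(z)\land\f{dom}(x))&&z\in D_i\text{ and }x\in D_{\born z}\\
\f{lt}(x,z)&=\once(\f{new}(z)\land\prev\f{dom}(x))&&z\in D_i\text{ and }x\in D_{\born z-1}
\end{align*}

\paragraph{Masks.} For finite $D\subseteq\DD$, a tuple $\bar b$ is a \emph{$D$-mask} of a tuple $\bar a$ over $\EE$ if $b_l=a_l$ whenever $a_l\in D$, $b_l$ is a null whenever $a_l\notin D$, and $a_l=a_{l'}\Leftrightarrow b_l=b_{l'}$ for all $l,l'$. Every tuple of length at most $w+1$ has a $D$-mask.

To express masks we use selections. Let $\gamma$ be core, and let $\theta$ be a Boolean combination of core formulas and equalities between variables, with $\fv\theta\subseteq\fv\gamma$. Write $\theta$ with $\neg$ and $\land$. Put $\gamma[\theta]=\gamma\land\theta$ at the leaves, $\gamma[\neg\theta]=\gamma\land\neg\gamma[\theta]$ and $\gamma[\theta\land\theta']=\gamma[\theta]\land\gamma[\theta']$. An empty conjunction selects $\gamma$ itself. Then $\gamma[\theta]$ is core and equivalent to $\gamma\land\theta$. For $\f{r}\in\{\f{le},\f{lt}\}$ define
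\begin{align*}
\f{m}_{\f r}(z,x,y)&=\big(\f r(x,z)\land x=y\big)\lor\big(\f{dom}(z)\land\f{ext}(x)\land\f{null}(y)\land\neg\f r(x,z)\big),\\
\f{mask}_{\f r}(z,\bar x,\bar y)&=\big(\f{dom}(z)\land\textstyle\bigwedge_l\f m_{\f r}(z,x_l,y_l)\big)\big[\bigwedge_{l<l'}(x_l=x_{l'}\leftrightarrow y_l=y_{l'})\big].
\end{align*}
At $i$, the formula $\f{mask}_{\f{le}}$ says that $z\in D_i$, that $\bar x$ is over $E_i$, and that $\bar y$ is a $D_{\born z}$-mask of $\bar x$. The formula $\f{mask}_{\f{lt}}$ says the same with $D_{\born z-1}$.

We now translate each subformula $\psi$ of $\varphi'$, with free variables $\bar x=x_1,\dots,x_k$, into a core formula $\psi^*$ with the same free variables. Our aim is that $\psi^*$ defines $\sats{\psi}_i^\EE\cap E_i^k$. For an operand $\alpha$ of $\psi$ we write $\alpha^\circ(\bar x)=\alpha^*\land\f{ext}(\bar x)$. The variables $z$, $u$ and $\bar y$ are fresh, and renaming avoids capture.

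\paragraph{First-order connectives.} Predicate atoms and equalities that involve a constant are kept, with $c=x$ written as $x=c$. Moreover,
\[
(x=y)^*=\f{ext}(x)\land x=y,\quad(\neg\alpha)^*=\f{ext}(\bar x)\land\neg\alpha^*,\quad(\alpha\land\beta)^*=\alpha^*\land\beta^*,\quad(\exists y.\,\alpha)^*=\exists y.\,\alpha^*.
\]

\paragraph{Next and until.} Known values stay known, so we put
\[
(\nxt_I\alpha)^*=\f{ext}(\bar x)\land\nxt_I\alpha^*\qquad\text{and}\qquad(\alpha\until_I\beta)^*=\f{ext}(\bar x)\land\big(\alpha^\circ(\bar x)\until_I\beta^\circ(\bar x)\big).
\]

\paragraph{Previous.} A tuple may contain values that were unknown one step earlier. We look up its mask instead:
\[
(\prev_I\alpha)^*=\exists z\,\bar y.\ \f{mask}_{\f{le}}(z,\bar x,\bar y)\land\prev_I\big(\f{cur}(z)\land\alpha^\circ(\bar y)\big).
\]

\paragraph{Since.} We split the interval $(j,i]$ in the semantics of $\alpha\since_I\beta$ at the end of the epoch that contains $j$, and we name this epoch by $z$. The formula $\f{wit}$ checks the first part, and $\f{kill}$ searches the second part for a failure of $\alpha$:
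\begin{align*}
\f{fail}(\bar y)&=\f{ext}(\bar y)\land\neg\alpha^\circ(\bar y),\\
\f{wit}(z,\bar x)&=\exists\bar y.\ \f{mask}_{\f{le}}(z,\bar x,\bar y)\land\Big(\big(\neg(\f{cur}(z)\land\f{fail}(\bar y))\big)\since_I\big(\f{cur}(z)\land\beta^\circ(\bar y)\big)\Big),\\
\f{later}(z,\bar y)&=\once\big(\f{old}(z)\land\f{fail}(\bar y)\big),\\
\f{snap}(u,z,\bar y)&=\once\Big(\f{new}(u)\land\prev\big(\f{later}(z,\bar y)\land\f{ext}(\bar y)[\textstyle\bigvee_l\f{null}(y_l)]\big)\Big),\\
\f{kill}(z,\bar x)&=\f{later}(z,\bar x)\lor\exists u\,\bar y.\ \f{mask}_{\f{lt}}(u,\bar x,\bar y)\land\f{ext}(u,\bar x)[\textstyle\bigvee_lu=x_l]\land\f{snap}(u,z,\bar y),\\
(\alpha\since_I\beta)^*&=\exists z.\ \f{wit}(z,\bar x)\land\neg\f{kill}(z,\bar x).
\end{align*}
If $k=0$, we omit the second disjunct of $\f{kill}$. That disjunct recovers the failures that happened before some entry $u$ of $\bar x$ was born. Its two selections are what keeps the tables at $O(N^{k+1})$ rows.

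\paragraph{Back to the original domain.} For a core formula $\gamma$ built as above, $\code{\gamma}$ replaces each variable $x$ by $x^0,\dots,x^m$. Quantifiers and equalities are read componentwise, and in $\alpha\land x=y$ the components are conjoined one at a time. In a predicate atom, each variable $x$ is replaced by $x^0$, and the equalities $x^1=c_0,\dots,x^m=c_0$ are conjoined to the atom. By induction, $\code{\gamma}$ is a core formula over $\DD$ whose satisfying valuations are those in $\sats{\gamma}^\EE_i$, read componentwise.

\section{Exact Dynamic Free Variables}\label{sec-exact}

Now let $\bar x=x_1,\dots,x_k$ list $\fv\varphi$, and let $\theta=(\varphi')^*$. The sentences
\[
\f{inf}_l=\exists\bar x.\ \theta\land\f{null}(x_l)\qquad\text{and}\qquad\f{dep}_l=\exists\bar x.\ (\exists x_l.\,\theta)\land\f{ext}(x_l)\land\neg\theta
\]
test whether $x_l$ takes infinitely many values and whether the truth of $\varphi$ depends on $x_l$. We obtain $\varphi^\flat(\bar x)$ from $\code{\theta}$ by existentially quantifying every $x_l^s$ with $s\geq1$ and renaming $x_l^0$ to $x_l$. Finally,
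\begin{align*}
\f{tab}_\varphi&=\code{\top\land\neg(\f{inf}_1\land\f{dep}_1)\land\dots\land\neg(\f{inf}_k\land\f{dep}_k)},\\
\varphi^\sharp(\bar x)&=\exists\bar y.\ \varphi^\flat(\bar y)\land\textstyle\bigwedge_l\big(\code{\f{inf}_l}\lor(\f{dom}(y_l)\land y_l=x_l)\big).
\end{align*}
The $k$ displayed disjunctions are our only use of the relaxation in~\cite{HM}. Each switches one column on or off, so we need not enumerate the $2^k$ sets of columns.

\begin{theorem}\label{thm-main}
Let $\varphi$ be future-bounded, of size $n$ and of width at most $w$, with $1\leq w\leq n$. Then $\varphi^\sharp$ is safe, $\varphi^\flat$ and $\f{tab}_\varphi$ are core, and the following hold for all traces and time-points $i$.
\begin{enumerate}
\item[(a)] $\sats{\varphi^\sharp}_i=\hull\sats{\varphi}_i$ and $\dfv_i\varphi^\sharp=\col\sats{\varphi}_i$.
\item[(b)] $\f{tab}_\varphi$ holds at $i$ iff $\sats{\varphi}_i$ is a table. If $\sats{\varphi}_i$ is finite, then $\sats{\varphi^\flat}_i=\sats{\varphi}_i$.
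\item[(c)] The three formulas have size $O(n^9)$ and are computable in polynomial time. They are future-bounded, and past-only if $\varphi$ is. Their constants are among $c_0$, $c_1$ and those of $\varphi$.
\item[(d)] If at most $N\geq1$ values occur in the trace, each of their safe subformulas has $O(N^{w+1})$ rows at $i$. The hidden constant depends only on $\varphi$.
\end{enumerate}
\end{theorem}

Together with (S1), this shows that a future-bounded formula has a safe future-bounded equivalent iff all its outputs are tables, and that it then has one of polynomial size. If all its outputs are finite, it has a polynomial-size equivalent in the core. For such formulas, dynamic free variables, trigger and release can therefore save at most a polynomial in length.

\section{Monitoring Examples}\label{sec-examples}

The first example illustrates the theorem. The other two show that its overheads are needed.

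\paragraph{Nested historically (hulls).} An open task in~\cite{HM} is to admit historically below $\once$. Every output of $\once_I\hist_Jq(y)$ is finite or all of $\DD$, so our translation gives a safe equivalent. In contrast, consider $\varphi=\once(p(x)\land\hist_{[1,1]}q(y))$ on a trace with $\tau_0=0$, $\tau_1=1$, $\Gamma_0=\{p(1),q(3)\}$ and $\Gamma_1=\{p(2)\}$. Then $\sats{\varphi}_1=(\{1\}\times\DD)\cup\{(2,3)\}$ is not a table. At this time-point $\f{tab}_\varphi$ is false, and $\varphi^\sharp$ outputs the single column $x$ with rows $1$ and $2$.

\paragraph{Comparing configurations (two constants).} A system logs $n$ flags $p_1,\dots,p_n$ and two signals $r$ and $r'$. Provided that $q$ always holds of the same non-empty set of values, the sentence
\[
\lambda_n=\forall\bar x.\ \Big(\once\big(r\land\textstyle\bigwedge_l(p_l\leftrightarrow q(x_l))\big)\leftrightarrow\once\big(r'\land\bigwedge_l(p_l\leftrightarrow q(x_l))\big)\Big)
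\]
says that both signals have been seen under the same configurations of flags. It has size $O(n)$, and it is free of constants if we write $r\lor\neg r$ for $\top$. Theorem~\ref{thm-main} gives a polynomial-size core equivalent with two constants.

\begin{theorem}\label{thm-const}
Every safe future-bounded formula that is equivalent to $\lambda_n$ and mentions at most one constant has at least $2^{n-1}$ distinct subformulas.
\end{theorem}

\paragraph{Missed announcements (one more column).} Let $q(x)$ mean that user $x$ is subscribed and $p(\bar y)$ that $\bar y$ is announced. For $w\geq2$, the recent announcements that a current subscriber has missed are given by
\[
\mu_b=q(x)\land\once_{[0,b]}\big(p(y_1,\dots,y_{w-1})\land\neg q(x)\big).
\]
This formula has width $w$, and its output is finite with at most $N^w$ rows. Theorem~\ref{thm-main} gives a past-only core equivalent whose size does not depend on $b$ and whose tables have $O(N^{w+1})$ rows.

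\begin{theorem}\label{thm-rows}
For all $w\geq2$ and $s$ there are $b$ and $\varepsilon>0$ with the following property. Let $\gamma$ be a safe past-only formula of size at most $s$ that is equivalent to $\mu_b$. Then, for arbitrarily large $N$, there is a trace with at most $N$ values on which some safe subformula of $\gamma$ has at least $\varepsilon N^{w+1}$ rows at some time-point.
\end{theorem}

\section{Correctness}\label{sec-correct}

We prove Theorem~\ref{thm-main}, starting with balancing. Define the \emph{weight} by $\wt(\alpha\since_I\beta)=1+3\wt\alpha+\wt\beta$. Every other formula has weight $1$ plus the weights of its operands. Let $\kappa=\log_26<2.6$.

\begin{lemma}\label{lem-bal}
The formula $\varphi'$ is equivalent to $\varphi$, and $\wt\varphi'=O(n^\kappa)$.
\end{lemma}
\begin{proof}
Both sides of \eqref{eq-bal0} and \eqref{eq-bal1} imply $\once_I\beta$, so assume that this holds at $i$. Let $a=\min I$, and let $j\leq i$ be the last time-point with $\tau_i-\tau_j\geq a$ at which $\beta$ holds. Then $\tau_i-\tau_j\in I$, and $\alpha\since_I\beta$ is false at $i$ iff $\alpha$ fails in $(j,i]$.

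Let $a=0$. The formula $\neg\beta\since(\neg\alpha\land\neg\beta)$ says that $\alpha$ fails at some $h\leq i$ with $\beta$ false throughout $[h,i]$, that is, with $h>j$. This proves \eqref{eq-bal0}.

Let $a>0$, and let $i_0$ be the first time-point with $\tau_i-\tau_{i_0}<a$, so that $j<i_0\leq i$. The formula $\once_{[0,a-1]}((\neg\prev\beta)\since\neg\alpha)$ says that there are $h'\in[i_0,i]$ and $h\leq h'$ such that $\alpha$ fails at $h$ and $\beta$ is false throughout $[h,h')$. Since $j<h'$, this forces $h\in(j,i]$. Conversely, if $\alpha$ fails at $h\in(j,i]$, take $h'=\max(h,i_0)$. Then $[h,h')\subseteq(j,i_0)$, where $\beta$ is false. This proves \eqref{eq-bal1}.

For the weight, we show $\wt(\bal\psi)\leq18|\psi|^\kappa$ by induction. The right-hand sides of \eqref{eq-bal0} and \eqref{eq-bal1} have weights $\wt\alpha+5\wt\beta+13$ and $\wt\alpha+4\wt\beta+18$. Hence every binary $\psi$ with operands of sizes $s\geq s'$ satisfies $\wt(\bal\psi)\leq18(s^\kappa+5s'^\kappa+1)$. The function $(s+s')^\kappa-s^\kappa$ increases with $s$ and equals $5s'^\kappa$ at $s=s'$. The weight is therefore at most $18(s+s'+1)^\kappa$. Atoms and unary connectives are immediate.
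\end{proof}

\begin{lemma}\label{lem-inv}
Let $\psi$ be a subformula of $\varphi'$, and let $f$ fix $D_i$ pointwise. If $f$ is a permutation of $\EE$, it preserves $\sats{\psi}^\EE_i$. If $f$ is a bijection from $\DD$ to $\EE$, it maps $\sats{\psi}_i$ onto $\sats{\psi}_i^\EE$.
\end{lemma}
\begin{proof}
Let $A_j=\sats{\once\f{occ}}_j$ and $g(j)=1+\max\{h\mid\tau_h\leq\tau_j+B\}$. Both are monotone in $j$, so $D_i=A_{g^e(i)}$. We show by induction on $\psi$ that the claim holds at $j$ whenever $\psi$ has future depth at most $e'$ and $f$ fixes $A_{g^{e'}(j)}$. A predicate atom has the same satisfying tuples over both domains, and their entries lie in $A_j$. Equalities are preserved because $f$ is injective and fixes the constants. Boolean connectives and quantifiers commute with bijections. A past operator inspects its operands only up to $j$. A future operator inspects operands of depth at most $e'-1$ only up to $g(j)$.
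\end{proof}

If $\bar b$ is a $D_h$-mask of $\bar a$, then some permutation of $\EE$ fixes $D_h$ pointwise and sends $\bar a$ to $\bar b$. Lemma~\ref{lem-inv} thus yields:
\begin{enumerate}
\item[(M)] A $D_h$-mask of $\bar a$ is a tuple over $E_h$. At every $j\leq h$, it satisfies the same subformulas of $\varphi'$ as $\bar a$.
\end{enumerate}

\begin{lemma}\label{lem-star}
For every subformula $\psi$ of $\varphi'$ with $k$ free variables, $\psi^*$ is core and $\sats{\psi^*}^\EE_i=\sats{\psi}^\EE_i\cap E_i^k$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. Each clause respects the side conditions of the core, and each produces only tuples over $E_i$. So fix $\bar a\in E_i^k$. Atoms, equalities, negations and conjunctions are immediate. For $\exists y.\,\alpha$, a witness outside $E_i$ can be exchanged with a null that does not occur in $\bar a$, by Lemma~\ref{lem-inv}. Next and until follow because $\bar a\in E_j^k$ for all $j\geq i$.

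For $\prev_I\alpha$, both formulas are false at $i=0$. For $i>0$, the values $z$ that satisfy $\f{cur}$ at $i-1$ exist and have $D_{\born z}=D_{i-1}$. The translation thus evaluates $\prev_I\alpha$ on a $D_{i-1}$-mask of $\bar a$, and (M) applies.

For $\alpha\since_I\beta$, we prove two claims about an arbitrary $z\in D_i$.
\begin{enumerate}
\item[(i)] $\f{wit}(z,\bar a)$ holds at $i$ iff there is $j\leq i$ in $\ep z$ such that $\tau_i-\tau_j\in I$, $\beta(\bar a)$ holds at $j$, and $\alpha(\bar a)$ holds throughout $(j,i]\cap\ep z$.
\item[(ii)] $\f{kill}(z,\bar a)$ holds at $i$ iff $\alpha(\bar a)$ fails at some $h\leq i$ after $\ep z$.
\end{enumerate}
They suffice, because every $j\leq i$ lies in the epoch of some $z\in D_i$, and epochs are intervals.

For (i), let $\bar b$ be any $D_{\born z}$-mask of $\bar a$. At every $j\in\ep z$ it is a $D_j$-mask. By (M) and the induction hypothesis, $\f{fail}(\bar b)$ and $\beta^\circ(\bar b)$ agree there with $\neg\alpha(\bar a)$ and $\beta(\bar a)$. Outside $\ep z$, the formula $\f{cur}(z)$ is false, so the left operand of the since in $\f{wit}$ is true and its right operand is false. This gives (i).

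For (ii), the induction hypothesis shows that $\f{later}(z,\bar b)$ holds at $i'$ iff there is $h\leq i'$ after $\ep z$ such that $\bar b\in E_h^k$ and $\alpha(\bar b)$ fails at $h$. The first disjunct of $\f{kill}$ thus gives the required failure directly. The second gives a failure, at some $h\leq\born u-1$ after $\ep z$, of a $D_{\born u-1}$-mask of $\bar a$, where $\born u\leq i$. By (M), $\alpha(\bar a)$ fails at $h$ too.

Conversely, let $\alpha(\bar a)$ fail at $h\leq i$ after $\ep z$. If $\bar a\in E_h^k$, the first disjunct holds. Otherwise, let $u$ be an entry of $\bar a$ outside $E_h$ for which $\born u$ is least. Then $h<\born u\leq i$. Let $\bar b$ be a $D_{\born u-1}$-mask of $\bar a$. It has a null in place of $u$. By the choice of $u$, all its non-null entries lie in $D_h$, so $\bar b\in E_h^k$. By (M), $\alpha(\bar b)$ fails at $h$. Hence $\f{later}(z,\bar b)$ holds at $\born u-1$ and $\f{snap}(u,z,\bar b)$ holds at $i$, which makes the second disjunct true.
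\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The formulas $\varphi^\flat$ and $\f{tab}_\varphi$ are core by construction, and $\varphi^\sharp$ is safe by (S4).

\emph{(a) and (b).} Put $S=\sats{\varphi}_i$, $X=\col S$, $S^\EE=\sats{\varphi'}_i^\EE$ and $S^*=S^\EE\cap E_i^k$. By Lemma~\ref{lem-star}, $\theta$ defines $S^*$. As $\DD$ is infinite, there is a bijection from $\DD$ to $\EE$ that fixes $D_i$, and it maps $S$ onto $S^\EE$. So the variables with finite projection in $S^\EE$ are those in $X$, and $S^\EE$ is a table over $\EE$ iff $S$ is a table.

By Lemma~\ref{lem-inv}, each $\pi_{x_l}S^\EE$ is either contained in $D_i$ or contains $\EE\setminus D_i$. The first case occurs iff $x_l\in X$. By (M), each tuple in $S^\EE$ has a $D_i$-mask in $S^*$. It follows that $\f{inf}_l$ holds iff $x_l\notin X$, and that
\[
\pi_X\sats{\varphi^\flat}_i=\pi_XS^*=\pi_XS^\EE=\pi_XS\subseteq D_i^X.
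\]
If $S$ is finite, then $X=\fv\varphi$, and so $\sats{\varphi^\flat}_i=S$. In general, the $l$th disjunction in $\varphi^\sharp$ is true if $x_l\notin X$, and says $x_l=y_l\in D_i$ otherwise. Hence $\sats{\varphi^\sharp}_i=\hull S$. By (S4), that disjunction has dynamic free variables $\emptyset$ in the first case and $\{x_l,y_l\}$ in the second, so $\dfv_i\varphi^\sharp=X$.

The set $S^\EE$ is a table iff it is closed under changing any one coordinate outside $X$. A counterexample for coordinate $l$ consists of a tuple $\bar a\in S^\EE$ and a replacement $d$ for $a_l$. Taking a $D_i$-mask of the $(k+1)$-tuple $(\bar a,d)$ gives a counterexample over $E_i$. Thus one exists iff $\f{dep}_l$ holds, which proves the claim about $\f{tab}_\varphi$.

\emph{(c).} The formula $\f{dom}$ has size $O(n^2)$, so each $\f{mask}$ has size $O(w^3n^2)$. Every clause for $\psi^*$ therefore adds $O(w^3n^2)$ symbols. It uses each translated operand once, except for the left operand of a since, which it uses three times. By Lemma~\ref{lem-bal}, $|\theta|=O(n^{\kappa+2}w^3)$. The map $\code{\cdot}$ contributes a factor $O(m)$, and \S\ref{sec-exact} a factor $O(w)$. The total is $O(n^{\kappa+6}\log n)\subseteq O(n^9)$, and the recursive definitions can be executed in polynomial time. The only new future operators are those in $\f{dom}$, and there are none if $e=0$. The only new constants are $c_0$ and $c_1$.

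\emph{(d).} Over $\EE$, all entries of all rows are trace values, constants or nulls, and there are $N+O(1)$ of these. So only core subformulas with more than $w+1$ free variables need attention. Up to projections, which do not add rows, they are of three kinds.
\begin{itemize}
\item Subformulas of a $\f{mask}$, and its conjunctions with formulas that have no further variables. In each row, $y_l$ equals $x_l$ or is a null. A row is thus determined, up to $O(1)$ choices, by $\bar x$ and the first argument of the mask.
\item The formula $\f{snap}$ and the operand of its outer $\once$. They have $k+2$ variables, but each row contains a null.
\item The full conjunction in $\f{kill}$. There, in addition, $u$ is an entry of $\bar x$. A row is thus determined, up to $O(1)$ choices, by $z$ and $\bar x$.
\end{itemize}
All have $O(N^{w+1})$ rows. The map $\code{\cdot}$ preserves the number of rows, and the intermediate formulas it creates only select, project or add a column determined by the others. Finally, each conjunction in the definition of $\varphi^\sharp$ extends a row of $\varphi^\flat$ in at most one way.
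\end{proof}

\section{Lower Bounds}\label{sec-lower}

Both proofs use that a permutation of $\DD$ preserves the satisfying valuations of a formula if it fixes the constants of the formula and maps each $\Gamma_j$ to itself. For a past-only formula at $i$, only $j\leq i$ matters.

\begin{proof}[Proof of Theorem~\ref{thm-const}]
Let $\gamma$ be such a formula with $s$ distinct subformulas. Let $d$ be its constant, or any value if it has none. Put $c=2^n$. For $A,A'\subseteq\{0,1\}^n$ define a trace $\sigma_{A,A'}$ as follows. The time-points $0,\dots,c-1$ enumerate the vectors in $\{0,1\}^n$ through the flags $p_l$, and carry $r$ iff the vector is in $A$. The time-points $c+1,\dots,2c$ do the same with $r'$ and $A'$. Every time-point carries $q(d)$, and there are no other events. The time-stamps are $\tau_j=\max(0,j-2c)$. Then $\lambda_n$ holds at $2c$ iff $A=A'$.

We evaluate all formulas under the valuation that maps every variable to $d$. Let $\exists x.\,\delta$ be a subformula of $\gamma$. By (S1) and (S2), $\sats{\delta}_j$ is a table. It is invariant under all permutations that fix $d$, so its rows contain no value other than $d$. If it is non-empty, it therefore contains the all-$d$ tuple. Thus $\exists x.\,\delta$ and $\delta$ have the same truth value under our valuation.

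Let $\Phi$ consist of the subformulas of $\gamma$ and, for each since or trigger among them, its variant with interval $[0,\infty)$. Then $|\Phi|\leq2s$. Let $t(A)$ be the set of members of $\Phi$ that hold at $c$ in $\sigma_{A,A}$, and suppose $t(A)=t(A')$. We claim that each member of $\Phi$ behaves in $\sigma_{A,A'}$ as in $\sigma_{A,A}$ at all $j\leq c$, and as in $\sigma_{A',A'}$ at all $j\geq c$. At $j=c$, either statement implies the other.

We use induction on the nesting depth. Atoms, Boolean connectives and, by the above, quantifiers are immediate. So are past operators at $j\leq c$, future operators at $j\geq c$, previous at $j>c$ and next at $j<c$. For $j>c$, the formula $\alpha\since_I\beta$ holds iff either it has a witness in $(c,j]$, or $\tau_j\in I$, $\alpha$ holds throughout $(c,j]$ and $\alpha\since\beta$ holds at $c$. For $j<c$, the formula $\alpha\until_I\beta$ holds iff either it has a witness in $[j,c)$, or $\alpha$ holds throughout $[j,c)$ and $\alpha\until_I\beta$ holds at $c$. All these conditions are covered by the cases already treated. Trigger and release are dual.

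The claim shows that $\gamma$ holds at $2c$ in $\sigma_{A,A'}$, so $A=A'$. Hence $t$ is injective, and $2^{2s}\geq2^{2^n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rows}]
We construct two valuations that $\mu_b$ distinguishes, and show that $\gamma$ cannot distinguish them unless some row has $w+1$ distinct data values.

\emph{Two words.} Write $\approx$ for agreement of finite words on all monadic second-order (MSO) sentences of quantifier rank at most $\rho$. The number $\rho$ is fixed below and depends only on $s$ and $w$. The relation $\approx$ has finite index and is a congruence for concatenation~\cite[Ch.~7]{Libkin}. Consequently $U\approx U'$ and $V\approx V'$ imply $U|V\approx U'|V'$, where the bar marks a distinguished cut. Also, there is $\ell\geq1$ with $U^\ell\approx U^{2\ell}$ for all binary words $U$. Put $W=(0^\ell10^\ell)^\ell$, $L=|W|$ and $K=3L$. As $\ell$ divides $L$, we have $WW\approx W\approx W0^L\approx0^LW$, and hence
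\begin{equation}\label{eq-cuts}
WW|W\approx W0^L|W\qquad\text{and}\qquad W|WW\approx W|0^LW.
\end{equation}
Let $Z,Z'\subseteq[0,K)$ be the sets with characteristic words $WWW$ and $W0^LW$.

\emph{The trace.} Let $b=(2K+1)^{4s+1}$, and let $\gamma$ be as in the statement. As $a$ ranges over the finite interval endpoints in $\gamma$, there are at most $4s$ numbers of the form $a$ or $|a-b|$. The ranges $[\Delta,2K\Delta]$ for $\Delta=(2K+1)^j$ and $0\leq j\leq4s$ are disjoint. Fix such a $\Delta$ whose range contains none of these numbers. Put
\[
\tau_t=2t\Delta\quad(t<K)\qquad\text{and}\qquad\tau_K=b+(2L-1)\Delta .
\]
The differences $\tau_t-\tau_{t'}$ with $t'<t<K$ lie in $[\Delta,2K\Delta]$. The differences $\tau_K-\tau_t$ lie in $b+[\Delta,2K\Delta]$ for $t<L$, and in $b-[\Delta,2K\Delta]$ for $L\leq t<K$. They are positive because $b>2K\Delta$. Each interval of $\gamma$ contains all or none of each of these three groups of differences.

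For $M\geq2w$, choose distinct \emph{named} values $a_{t,\nu}$ and $d_{l,Y,\nu}$, none of them a constant of $\gamma$, for all $t<K$, $1\leq l<w$, $Y\subseteq[0,K)$ and $1\leq\nu\leq M$. Their number is $N=M(K+(w-1)2^K)$. For $t<K$, let $\Gamma_t$ consist of
\begin{itemize}
\item $q(a_{t',\nu})$ for all $t'\leq t$ and all $\nu$, and
\item $p(d_{1,Y_1,\nu_1},\dots,d_{w-1,Y_{w-1},\nu_{w-1}})$ whenever $t$ lies in the symmetric difference $Y_1\oplus\dots\oplus Y_{w-1}$.
\end{itemize}
Let $\Gamma_K=\Gamma_{K-1}$, and continue with empty time-points and increasing time-stamps.

Put $\bar a=(a_{2L,1},d_{1,Z,1},d_{2,\emptyset,1},\dots,d_{w-1,\emptyset,1})$. Call a valuation $v$ \emph{good} if all its named values are entries of $\bar a$. Let $v'$ arise from it by replacing $d_{1,Z,1}$ with $d_{1,Z',1}$. If $v$ maps $(x,\bar y)$ to $\bar a$, then $\mu_b$ holds at $K$ under $v$ but not under $v'$, because $Z$ meets $[L,2L)$ and $Z'$ does not.

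\emph{What formulas can see.} Represent a named value by its position $t$ or its set $Y$, and regard its other indices as its sort. Each unnamed value is a sort of its own. Once the sorts of the free variables are fixed, the truth of a subformula at a time-point $t<K$ is MSO-definable in $([0,K),<)$ from $t$ and these positions and sets. Indeed, atoms are definable, and interval constraints only distinguish equal from distinct time-points. A data quantifier becomes a finite disjunction over sorts with at most one quantifier in each disjunct, since all unnamed values that are neither constants nor in use are interchangeable. Truth at $K$ is definable in the same way from the additional parameter $L$. The quantifier ranks are bounded in terms of $s$ and $w$, independently of $K$ and $M$.

Call a property of valuations \emph{early} if it asserts the truth at $K-1$ of $\alpha$, $\once\alpha$, $\alpha\since\beta$ or $\alpha\trigger\beta$, for subformulas $\alpha,\beta$ of $\gamma$. Early properties are likewise definable without $L$. We take $\rho$ large enough for all these definitions, with the position parameters given as cuts. For good $v$ we obtain two facts.
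\begin{enumerate}
\item[(E1)] The valuations $v$ and $v'$ have the same early properties.
\item[(E2)] A subformula $\delta$ has the same truth value at $K$ under $v$ and $v'$ if $v(\fv\delta)$ omits an entry of $\bar a$.
\end{enumerate}
For (E1), the only non-trivial parameters are $2L$ and $Z$ or $Z'$, so the first part of \eqref{eq-cuts} applies. For (E2), if $a_{2L,1}$ is omitted, the parameters are $L$ and $Z$ or $Z'$, so the second part applies. If $d_{1,Z,1}$ is omitted, $v$ and $v'$ agree on $\fv\delta$. If $d_{l,\emptyset,1}$ with $l\geq2$ is omitted, replace $Y$ by $Y\oplus Z\oplus Z'$ in all values $d_{1,Y,\nu}$ and $d_{l,Y,\nu}$. This permutation preserves the trace and maps $v$ to $v'$ on $\fv\delta$.

\emph{A wide row exists.} Suppose that no safe subformula of $\gamma$ has a row at $K$ with $w+1$ distinct named values. We show by induction that every subformula has the same truth value at $K$ under $v$ and $v'$, for all good $v$. Atoms, equalities and previous follow from (E1), and Boolean connectives are immediate.

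Consider $\exists y.\,\delta$. By (S1) and (S2), $\sats{\delta}_K$ is a table. Let $\delta$ hold under $v[y\mapsto d]$; the argument starting from $v'$ is symmetric. If $y$ is not a column, we may take $d$ unnamed. If $d$ is unnamed or an entry of $\bar a$, the induction hypothesis applies. Otherwise, the row of $v[y\mapsto d]$ contains a named value outside $\bar a$, so it omits some entry of $\bar a$. Obtain $u$ from $v$ by replacing that entry everywhere with an unnamed value. Then $u$ agrees with $v$, and $u'$ with $v'$, on all columns other than $y$. So $\exists y.\,\delta$ holds under $u$, hence under $u'$ by (E2), and hence under $v'$.

Consider $\alpha\since_I\beta$ or $\alpha\trigger_I\beta$, which is safe by (S2). By (E2) and (S3), we may assume $a_{2L,1}\in v(\fv\beta)$. By (S1) and (S3), every $\sats{\beta}_t$ is finite. Up to time-point $L$, the value $a_{2L,1}$ has not occurred, so it is interchangeable with infinitely many others. Hence $\beta$ is false throughout $[0,L]$ under both $v$ and $v'$. Let $J=\{t\leq K\mid\tau_K-\tau_t\in I\}$. This set contains all or none of $[0,L)$, and all or none of $[L,K)$.

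The since therefore holds at $K$ iff either $K\in J$ and $\beta$ holds at $K$, or $L\in J$, $\alpha$ holds at $K$ and $\alpha\since\beta$ holds at $K-1$. The trigger requires, for each $t\in J$, that $\beta$ holds at $t$ or that $\alpha$ holds somewhere in $(t,K]$. For $t=K$ this asks for $\beta$ at $K$. If $J$ has elements below $K$, there are two cases.
\begin{itemize}
\item If $L\in J$, the requirement at $L$ implies those at all $t<L$, because $\beta$ is false at $L$. The requirements below $K$ then say that $\alpha$ holds at $K$ or $\alpha\trigger\beta$ holds at $K-1$.
\item If $L\notin J$, then $J=[0,L)$ and $0\notin I$. By (S3), the argument for $\beta$ shows that $\alpha$ is also false throughout $[0,L]$. The requirements then say that $\alpha$ holds at $K$ or $\once\alpha$ holds at $K-1$.
\end{itemize}
In every case, the truth value is determined by early properties and by $\alpha$ and $\beta$ at $K$. So (E1) and the induction hypothesis apply, and the induction is complete. Its conclusion for $\gamma$ contradicts the equivalence with $\mu_b$.

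Some safe subformula thus has a row at $K$ with $w+1$ distinct named values. Permuting the index $\nu$ separately for each $t$ and each pair $(l,Y)$ preserves the trace. This yields at least $(M-w)^{w+1}\geq(M/2)^{w+1}$ rows. The theorem follows with $\varepsilon=\big(2(K+(w-1)2^K)\big)^{-(w+1)}$.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

The safe fragment with dynamic free variables expresses, with polynomial overhead, every future-bounded MFOTL formula whose outputs are tables. Disjunction with a sentence is the only extension of the core that this requires, and it suffices to make the dynamic free variables exact. Polynomial size requires two constants. For past-only translations whose size is independent of the interval bounds, the exponent $w+1$ is optimal at every width $w\geq2$.

\paragraph{Future work.} We have not optimised the degree of the size bound. The row bound is a worst-case bound, and the translation forms products of the known values even on sparse traces. Native trigger and release therefore remain useful in practice. Theorem~\ref{thm-rows} leaves open whether $O(N^w)$ rows can be reached in polynomial size if the target may use future operators, or if its size may depend polynomially on the bit length of the interval bounds. Finally, our proofs have not been mechanised. Formalising Theorem~\ref{thm-main} in Isabelle/HOL would give the monitor of~\cite{HM} a verified rewriting front end.

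\end{document}
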